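# The Sparsity–Accuracy Threshold for Nonnegative Dictionaries, applied to Spike Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mass spectrum is a nonnegative combination of a few nonnegative patterns. We determine what this structure alone allows in polynomial time. Fix $L>1$ and $\nu\in\{1,2\}$, and set $\phi_\nu(L)=\min_{\tau\ge0}\mathbb E|\tau\Pi_L-1|^\nu$, where $\Pi_L$ is a Poisson variable with mean $L$. For every nonnegative dictionary, a randomized polynomial-time algorithm finds a nonnegative fit with at most $Lk$ peaks whose relative $\ell_\nu^\nu$ error exceeds that of the best $k$-peak fit by at most $\phi_\nu(L)+\delta$, for any fixed $\delta>0$. Reaching $\phi_\nu(L)-\delta$ is NP-hard, even for one-dimensional convolution with a binary kernel given as input. For $\nu=2$, the threshold is $1/(L+1)$, and it is unchanged when peaks are counted by an $\ell_p$-over-$\ell_2$ ratio with $0<p\le1$. For $\nu=1$, general nonnegative dictionaries and exactly sparse data, a small fixed error $\varepsilon$ costs $(2/\pi+o(1))\,k/\varepsilon^2$ peaks, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This settles a conjecture of Bhaskara, Suresh and Zadimoghaddam, with the sharp constant.

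**Index Terms:** Deconvolution, hardness of approximation, mass spectrometry, nonnegativity, norm ratio, randomized rounding, sparsity.

## I. Introduction and background

### A. Sparsity under nonnegativity

In mass spectrometry, a spectrum $y$ is modeled as $Dx$ plus noise. The columns of $D$ are isotopic patterns and the entries of $x$ are abundances, so both are nonnegative. When the patterns have unit sum, $\|x\|_1$ equals the total intensity of $Dx$. The $\ell_1$ norm then says little about the number of peaks.

Cherni, Chouzenoux, Duval and Pesquet [1] proposed to minimize instead a smoothed $\ell_p$-over-$\ell_q$ ratio, called SPOQ, over a Euclidean noise ball. It extends the $\ell_1$-over-$\ell_2$ penalty of [2], and their experiments favor $(p,q)=(0.75,2)$. Their algorithm is guaranteed to approach a critical point. This leaves a global question open: how sparse and how accurate a fit can an efficient method guarantee for such dictionaries?

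### B. Guarantees for coherent dictionaries

Recovery theorems for norm ratios rest on null space or related conditions [3], [4], which overlapping patterns often violate. For unrestricted matrices, sparse approximation is NP-hard [5], and it remains hard under various relaxations [6], [7]. A recent conditional lower bound concerns the dependence on the restricted condition number [8]. On the positive side, prediction is tractable for arbitrary designs when the support is random [9].

The closest work is that of Bhaskara, Suresh and Zadimoghaddam [10]. Suppose that $y$ is a nonnegative combination of $k$ columns of a nonnegative matrix. They reach relative $\ell_1$ error $\varepsilon$ with about $k/\varepsilon^3$ columns, and show that order $k\log(1/\varepsilon)$ is necessary unless $\mathrm P=\mathrm{NP}$. They conjecture that the true order is $k/\varepsilon^2$, up to logarithmic factors. Their evidence is a planted set cover problem whose hardness is unproved.

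These lower bounds use unstructured matrices. They do not apply to deconvolution, where all columns are shifts of one kernel and every shift is available.

### C. Contribution and outline

We identify the exact trade-off between sparsity and additive error, for $\ell_1$ and $\ell_2$ fidelity and every fixed sparsity factor $L>1$. Theorem 1 attains it for all nonnegative dictionaries. Theorem 2 shows that improving it is NP-hard, already for convolution. Theorem 3 gives the same lower bound for general dictionaries and noiseless data. We deduce the conjecture of [10]. We also obtain the best approximation guarantee for the unsmoothed SPOQ problem with $p\le1$, $q=2$ and an enlarged noise ball.

Several ingredients are classical. Sparsification by sampling is due to Maurey [11], and our $\ell_2$ upper bound is close to his argument. A related bound for mixtures, which depends on log-density ratios, appears in [12]. Our reduction builds on Feige's partition systems [13], on the uninformative rounds of Feige and Kilian [14], and on Khot's smooth repetition [15]. Poisson thresholds are known for monotone coverage objectives [16]. Here, amplitudes are free, overshooting the data is penalized, and the whole set system must consist of the shifts of a single set.

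Section II defines the threshold. Section III presents the algorithm. Section IV proves the lower bounds and draws the consequences.

## II. Proposed formulation

### A. Sparse approximation problem

Let $D\in[0,+\infty[^{M\times N}$ have nonzero columns $d_1,\dots,d_N$, and let $y\in[0,+\infty[^M$ be nonzero. Inputs are rational. For $p\in[0,1]$, $q\in[2,+\infty[$ and nonzero $x\ge0$, define the effective number of peaks
$$
s_{p,q}(x)=\left(\frac{(\sum_n x_n^p)^q}{(\sum_n x_n^q)^p}\right)^{1/(q-p)},
$$
where the sums run over the support of $x$. We set $s_{p,q}(0)=0$. Then $s_{0,q}$ is the count $\ell_0$. For $p>0$, the SPOQ penalty without smoothing is
$$
\Psi(x)=\log\frac{\|x\|_p}{\|x\|_q}=\Big(\frac1p-\frac1q\Big)\log s_{p,q}(x). \tag{1}
$$
For $k\ge1$ and $\nu\in\{1,2\}$, the best residual with $k$ effective peaks is
$$
\xi_k=\inf\{\|y-Dx\|_\nu \;:\; x\ge0,\ s_{p,q}(x)\le k\}.
$$

### B. Threshold function

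For $L>0$, let $\Pi_L$ be a Poisson variable with mean $L$, and define
$$
\phi_\nu(L)=\min_{\tau\ge0}\ \mathbb E\,|\tau\Pi_L-1|^\nu. \tag{2}
$$
This is the error made when a unit intensity is rebuilt from a Poisson number of equal contributions.

### C. Mathematical properties

**Proposition 1.**

(i) For $p\in[0,1]$, we have $s_{1,2}\le s_{p,2}\le\ell_0$.

(ii) $\phi_2(L)=1/(L+1)$, attained at $\tau=1/(L+1)$.

(iii) $\phi_1$ is continuous, and the minimum in (2) is attained at some $\tau\in\,]0,1/L]$. Moreover, $\phi_1(L)\le L^{-1/2}$, and $\phi_1(L)\sim\sqrt{2/(\pi L)}$ as $L\to+\infty$.

*Proof.* See Appendix A. ∎

The next proposition explains why the same function appears in the upper and lower bounds.

**Proposition 2.**

(i) Let $\lambda>0$ and $\tau\ge0$. Let $(Z_a)$ be finitely many independent variables, each either Poisson with mean $\lambda z_a\ge0$ or equal to that mean. For all $c_a\in[0,1]$,
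$$
\mathbb E\Big|\tau\sum_a c_aZ_a-1\Big|\le \mathbb E|\tau\Pi_\lambda-1|+\tau\lambda\Big|\sum_a c_az_a-1\Big|.
$$

(ii) Let $W_1,\dots,W_C$ be i.i.d. in $[0,1]$, with $\mathbb P(W_1\ne0)\le L/C\le1$. Then
$$
\mathbb E\Big|\sum_c W_c-1\Big|\ge\phi_1(L)-L^2/C.
$$

*Proof.* See Appendix B. ∎

## III. Minimization algorithm

### A. Preliminaries

Fix $L>1$ and $\delta\in\,]0,1]$, and normalize $\|y\|_\nu=1$. Choose $\lambda\in\,]1,L[$ such that $\phi_\nu(\lambda)\le\phi_\nu(L)+\delta/4$. Let $\tau$ be the minimizer for $\phi_\nu(\lambda)$ given by Proposition 1, so that $\tau\lambda\le1$. Let $\gamma>0$ be a small constant, to be fixed in terms of $L,\lambda,\delta,p,q$.

Denote by $d_-$ and $d_+$ the smallest and largest of the norms $\|d_n\|_\nu$. An *atom* is a pair $a=(n,t_a)$, where the amplitude $t_a$ is a power of $1+\gamma$ in $[\gamma^2/(2N^2d_+),\,2/d_-]$. The number of atoms is polynomial in the input length. Set
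$$
v_a=t_ad_n,\qquad \bar v_a=\min(v_a,y),
$$
with the minimum taken entrywise.

For weights $z=(z_a)\ge0$, we use the convex criteria
$$
\begin{aligned}
\Phi_1(z)&=\phi_1(\lambda)+\Big\|y-\sum_a z_a\bar v_a\Big\|_1+\sum_a z_a\|v_a-\bar v_a\|_1,\\
\Phi_2(z)&=\Big\|y-\tau\lambda\sum_a z_av_a\Big\|_2^2+\tau^2\lambda\sum_a z_a\|v_a\|_2^2 .
\end{aligned}
$$

A *guess* consists of a set $F$ of at most $3\gamma^{-3}$ atoms and two powers $P,Q$ of $1+\gamma$. These powers range over the scales of $\sum t_a^p$ and $\sum t_a^q$, for sums of at most $N$ atoms. There are polynomially many guesses. Each one defines the linear constraints
$$
\begin{gathered}
z\ge0,\qquad \sum_a z_at_a^p\le P,\qquad \sum_a z_at_a^q\ge Q,\qquad z_a=1\ \text{ for } a\in F,\\
z_a=0\ \text{ for } a\notin F \text{ with } t_a^p>\gamma^3P \text{ or } t_a^q>\gamma^3Q .
\end{gathered}\tag{3}
$$

### B. Proposed algorithm

**Algorithm 1 (Poisson rounding).**

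1. For each guess for which (3) is feasible, minimize $\Phi_\nu$ under (3).
2. For each resulting $z$, produce $\lceil 28/\delta\rceil$ independent candidates as follows. Set $Z_a=\lambda$ for $a\in F$, and draw the other $Z_a$ as independent Poisson variables with means $\lambda z_a$. The candidate has entries
$$
\hat x_n=\tau\sum_{a=(n,t_a)}Z_at_a .
$$
3. Among $0$ and the candidates with $s_{p,q}(\hat x)\le Lk$, return one with the smallest residual.

Step 1 consists of linear programs if $\nu=1$, and of convex quadratic programs if $\nu=2$. Finite-precision errors are absorbed in the $O(\gamma)$ terms below.

### C. Performance analysis

**Lemma 1.** A candidate drawn from $z$ satisfies $\mathbb E\|y-D\hat x\|_\nu^\nu\le\Phi_\nu(z)$. If $z$ is the indicator of the atoms that form a vector $\tilde x$, then
$$
\Phi_\nu(z)\le\phi_\nu(\lambda)+\|y-D\tilde x\|_\nu^\nu .
$$

*Proof.* Let $\nu=1$. We have
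$$
\|y-D\hat x\|_1\le\Big\|y-\tau\sum_a Z_a\bar v_a\Big\|_1+\tau\sum_a Z_a\|v_a-\bar v_a\|_1 .
$$
Rows with $y_j=0$ do not contribute to the first term. In each other row, apply Proposition 2(i) with $c_a=\bar v_{a,j}/y_j$ and multiply by $y_j$. Summing over rows and using $\tau\lambda\le1$ gives the first claim.

For the second claim, consider one row. If no selected atom exceeds $y_j$, clipping has no effect. Otherwise, the clipped sum is at least $y_j$, and the last two terms of $\Phi_1$ contribute exactly $(D\tilde x)_j-y_j$. Hence $\Phi_1(z)=\phi_1(\lambda)+\|y-D\tilde x\|_1$.

Let $\nu=2$. The first claim follows from the bias–variance decomposition. For the second, nonnegativity gives $\sum_a z_a\|v_a\|_2^2\le\|D\tilde x\|_2^2$. Since $\tau\lambda=1-\tau$,
$$
\Phi_2(z)\le\|y-(1-\tau)D\tilde x\|_2^2+\tau(1-\tau)\|D\tilde x\|_2^2=\tau+(1-\tau)\|y-D\tilde x\|_2^2 .
$$
Finally, $\tau=\phi_2(\lambda)$. ∎

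**Theorem 1.** Fix $\nu\in\{1,2\}$, $p\in[0,1]$, $q\in[2,+\infty[$, $L>1$ and $\delta\in\,]0,1]$. Given nonnegative $D$ and $y$ as in Section II-A, and $k\ge1$, Algorithm 1 runs in polynomial time. It returns $\hat x\ge0$ with $s_{p,q}(\hat x)\le Lk$ and, with probability at least $2/3$,
$$
\|y-D\hat x\|_\nu^\nu\le\xi_k^\nu+(\phi_\nu(L)+\delta)\|y\|_\nu^\nu .
$$

*Proof.* Take $x\ge0$ with $s_{p,q}(x)\le k$ and $\|y-Dx\|_\nu\le\min(1,\xi_k+\gamma)$. If $\|Dx\|_\nu<\gamma$, then $\xi_k\ge1-2\gamma$ and the zero vector suffices. Otherwise, nonnegativity and $\|Dx\|_\nu\le2$ give
$$
\gamma/(Nd_+)\le\|x\|_\infty\le2/d_- .
$$

*Discretization.* Delete the entries of $x$ below $\gamma^2/(N^2d_+)$, and round the others down to powers of $1+\gamma$. The result $\tilde x$ is made of atoms. The deleted part has $\ell_1$ norm at most $\gamma\|x\|_\infty$, and its image under $D$ has norm at most $\gamma$. Therefore
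$$
s_{p,q}(\tilde x)\le(1+O(\gamma))k,\qquad \|D(x-\tilde x)\|_\nu\le3\gamma .
$$

Consider the guess in which $P$ is $\sum\tilde x_n^p$ rounded up, $Q$ is $\sum\tilde x_n^q$ rounded down, and $F$ consists of the atoms of $\tilde x$ with $t_a^p>\gamma^3P$ or $t_a^q>\gamma^3Q$. There are at most $3\gamma^{-3}$ such atoms. The indicator of the atoms of $\tilde x$ satisfies (3). By Lemma 1, a candidate for this guess obeys
$$
\mathbb E\|y-D\hat x\|_\nu^\nu\le\xi_k^\nu+\phi_\nu(\lambda)+O(\gamma)\le\xi_k^\nu+\phi_\nu(L)+\delta/2 \tag{4}
$$
when $\gamma$ is small.

*Sparsity.* Write $Q'=\sum_a z_at_a^q\ge Q$. By (3), the variances of $\sum Z_at_a^p$ and $\sum Z_at_a^q$ are at most $\lambda\gamma^3P^2$ and $\lambda\gamma^3Q'^2$. By Chebyshev's inequality, with probability at least $1-2\gamma$,
$$
\sum_a Z_at_a^p\le(1+\gamma)\lambda P,\qquad \sum_a Z_at_a^q\ge(1-\gamma)\lambda Q .
$$
Every nonzero $Z_a$ is at least $1$, and $p\le1\le q$. Thus
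$$
\sum_n\hat x_n^p\le\tau^p\sum_a Z_at_a^p,\qquad \sum_n\hat x_n^q\ge\tau^q\sum_a Z_at_a^q .
$$
On this event, $s_{p,q}(\hat x)\le(1+O(\gamma))\lambda k$, which is at most $Lk$ for small $\gamma$.

*Success probability.* The right side of (4) is at most $3$. By Markov's inequality, the error exceeds it by more than $\delta/2$ with probability at most $1-\delta/7$. For $\gamma\le\delta/28$, each candidate therefore meets both requirements with probability at least $\delta/14$. All candidates fail with probability at most $e^{-2}<1/3$. ∎

**Remark 1.** The degree of the running time depends on $L$ and $\delta$ through the guesses. For $p=0$ and $\nu=1$, they can be dropped at the cost of a constant factor. Replace (3) by $z\ge0$ and $\sum z_a\le k$, and take $\lambda=\varepsilon^{-2}$ and $\gamma=\varepsilon$ with $\varepsilon$ small. Then $\sum Z_a\le2k/\varepsilon^2$ except with probability $\varepsilon^2$. By Lemma 1 and Markov's inequality, the error is at most $\xi_k+O(\varepsilon)$ with probability at least $\varepsilon/7$. Repeating $O(1/\varepsilon)$ times gives a running time polynomial in both the input length and $1/\varepsilon$.

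## IV. Application to spike deconvolution

### A. Problem statement

We now take $Dx=h*x$, the full linear convolution of finitely supported sequences. The kernel $h$ is part of the input, and sequences are listed entry by entry.

**Theorem 2.** Fix $L\ge1$ and $\delta>0$. Given binary sequences $h,y$ and an integer $k$, it is NP-hard to distinguish between the following cases.

(a) Some binary $x$ with $\ell_0(x)\le k$ satisfies $\|y-h*x\|_\nu^\nu\le\delta\|y\|_\nu^\nu$ for $\nu=1,2$.

(b) Every finitely supported $x\ge0$ satisfies
$$
\begin{aligned}
\ell_0(x)\le Lk&\ \Longrightarrow\ \|y-h*x\|_1\ge(\phi_1(L)-\delta)\|y\|_1,\\
s_{1,2}(x)\le Lk&\ \Longrightarrow\ \|y-h*x\|_2^2\ge(\phi_2(L)-\delta)\|y\|_2^2 .
\end{aligned}
$$

By Proposition 1(i), the second implication also covers $\ell_0$ and every $s_{p,2}$ with $p\le1$. Some residual must be allowed in (a), because exact linear deconvolution is polynomial division.

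We reduce from systems of linear equations modulo $2$. A *regular system* has variables $(i,v)$, with $i\in\{1,2,3\}$ and $v\in\mathbb Z_m$, and a set $\mathcal E$ of equations. Equation $e$ prescribes the sum of the three variables $(i,v_i(e))$ and carries an index $o(e)\in\mathbb Z_{m'}$. For each $i$, the map $e\mapsto(v_i(e),o(e))$ is a bijection from $\mathcal E$ onto $\mathbb Z_m\times\mathbb Z_{m'}$.

**Proposition 3.** For every $\eta\in\,]0,1/20]$, it is NP-hard to distinguish regular systems in which a fraction $1-\eta$ of the equations can be satisfied (*yes-instances*) from those in which at most a fraction $0.88$ can (*no-instances*).

*Proof.* See Appendix C. ∎

### B. Construction of the kernel and the data

The construction uses large integer constants $C,K,r$. Set $k=|\mathcal E|^r$. The intended solution has one spike for each tuple $u\in\mathcal E^r$, and the position of that spike encodes a solution of the equations in $u$.

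*1) A finite group.* Let $G_0=\mathbb Z_m^3\times\mathbb Z_{m'}\times\mathbb Z_2^3$, with elements $(v_1,v_2,v_3,o,b_1,b_2,b_3)$. An element is *legal*, and lies *above* $e$, if its first four entries are those of $e$ and its three bits solve $e$. Both notions extend coordinatewise to $G=G_0^r$ and $u\in\mathcal E^r$.

Let $\Omega$ be an alphabet of $3+3K+3K^2$ symbols. Each symbol defines three homomorphisms on $G_0$:

| Symbol | Number | Address | Type | Label |
|---|---|---|---|---|
| slot $i$ | one for each $i$ | $v_i$ | $o$ | $b_i$ |
| show | $3K$ | $(v_1,v_2,v_3,o,b_1+b_2+b_3)$ | $0$ | $0$ |
| hide | $3K^2$ | $0$ | $(v_1,o)$ | $0$ |

Slot symbols test consistency. Show symbols expose illegal shifts. Hide symbols prevent a solution from distributing its peaks unevenly.

A word $\omega\in\Omega^r$ defines homomorphisms $\mathrm{ad},\mathrm{ty},\mathrm{lb}$ on $G$, coordinate by coordinate. We leave their dependence on $\omega$ implicit. Together they map $G$ onto the product $A_\omega\times\Theta_\omega\times\Sigma_\omega$ of their images.

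All legal elements above a tuple $u$ have the same address and type, which we call those of $u$. Let $V_\omega$ be the set of addresses of tuples. By regularity,
$$
u\mapsto(\mathrm{ad}(u),\mathrm{ty}(u))\ \text{ is a bijection from }\mathcal E^r\text{ onto }V_\omega\times\Theta_\omega. \tag{5}
$$

*2) Layers.* A *layer* $l$ consists of a word $\omega$, a map $\iota:\Sigma_\omega\to\{1,\dots,C\}$, and types $j_1,\dots,j_C\in\Theta_\omega$. Define
$$
\begin{aligned}
S_0&=\{(g,l):\ \mathrm{ad}(g)=0,\ \mathrm{ty}(g)=j_{\iota(\mathrm{lb}(g))}\},\\
Y_0&=\{(g,l):\ \mathrm{ad}(g)\in V_\omega\}.
\end{aligned}
$$
By (5), $Y_0$ has $k$ times as many points as $S_0$ in each layer. We repeat all layers of a given word equally often, so that every word contributes the same number of points to $S_0$. The number of words is constant, so polynomially many repetitions suffice.

To a point $(g,l)\in Y_0$, attach the following data:

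- its word $\omega$ and its address $v=\mathrm{ad}(g)$;
- for $1\le c\le C$, the tuple $u_c$ with address $v$ and type $\mathrm{ty}(g)-j_c$;
- the map $\chi(\sigma)=\iota(\mathrm{lb}(g)-\sigma)$.

For a uniform point of $Y_0$, the word $\omega$ is uniform and $v$ is uniform in $V_\omega$. Given $(\omega,v)$, the $u_c$ are independent and uniform among tuples with address $v$, and $\chi$ is an independent uniform map. In particular, each $u_c$ is uniform in $\mathcal E^r$ given $\omega$.

The group $G$ acts by translation on the first component. If $t$ is legal and above $u$, then $S_0+t\subset Y_0$, and for every point of $Y_0$,
$$
(g,l)\in S_0+t\iff u_{\chi(\mathrm{lb}(t))}=u. \tag{6}
$$

*3) Passage to the integers.* Write $G=\prod_{i=1}^d\mathbb Z_{n_i}$, where $d=7r$, and number the layers. Let $J=2dK$ and $\mathcal R=\prod_i\{0,\dots,Jn_i-1\}$. This box consists of $J^d$ *cells*, each a fundamental domain for $G$. Define
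$$
S=\{(n,l,l^2):\ n\in\mathcal R,\ ([n],l)\in S_0\}\subset\mathbb Z^{d+2},
$$
where $[n]$ is the class of $n$ in $G$. Define $Y$ from $Y_0$ in the same way. A *block* is the part of $Y$ with a given cell and a given word. All blocks have the same size.

Finally, map $\mathbb Z^{d+2}$ to $\mathbb Z$ by $w\mapsto\sum_i w_iH^{i-1}$, where $H$ exceeds four times every coordinate occurring in $S\cup Y$. Let $h$ and $y$ be the indicator sequences of the images of $S$ and $Y$. Their length is polynomial, because $d$ is constant. Moreover,
$$
\|y\|_1=\|y\|_2^2=k|S| .
$$
The map is injective on $Y-S$. Hence an integer shift of $h$ either misses the support of $y$ or meets it in the image of $(S+t)\cap Y$, for a single $t\in\mathbb Z^{d+2}$. We identify the support of $y$ with $Y$.

### C. Error analysis

The first lemma shows that an arbitrary shift acts on $Y$ almost like a part of a legal one.

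**Lemma 2.** For every shift $t$ of $h$, there is a legal $\bar t\in G$ such that the shifted kernel meets $Y$ in a disjoint union $F_t\cup R_t$. Here $F_t$ is the trace of the periodic extension of $S_0+\bar t$ on a union of blocks, and $|R_t|\le2|S|/K$.

*Proof.* An empty intersection needs no argument. Otherwise, write $t=(n,w)\in\mathbb Z^d\times\mathbb Z^2$.

If $w\ne0$, at most one pair of layers satisfies $(l',l'^2)-(l,l^2)=w$. The intersection then has at most $|S|/|\Omega|^r$ points. Put all of them in $R_t$ and choose $\bar t$ arbitrarily.

Let $w=0$, and let $I$ be the set of illegal coordinates of $[n]\in G_0^r$. Obtain $\bar t$ by replacing each of them by a legal element with the same $(v_1,o)$. This is possible by regularity.

All but a fraction $2d/J=1/K$ of the cells are either contained in $\mathcal R+n$ or disjoint from it. Disjoint cells contribute nothing. In a contained cell, there are three cases for the word.

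- All coordinates in $I$ are hidden. Then $[n]$ and $\bar t$ have the same address, type and label. We assign the block to $F_t$.
- Some coordinate in $I$ is shown. Then $\mathrm{ad}([n])\notin V_\omega$, and the shifted kernel misses the block.
- Neither holds. Then the first coordinate of $I$ that is not hidden carries a slot symbol. This occurs for at most a fraction $1/(K+1)$ of the words.

Assign the third case and the remaining cells to $R_t$. Each block contains at most $|S|/(J^d|\Omega|^r)$ points of the shifted kernel, which gives the bound. ∎

Probabilities below refer to a uniform point of $Y$. Its cell is independent of the data $(\omega,v,u_1,\dots,u_C,\chi)$.

**Lemma 3.**

(i) For every $\psi:\mathcal E^r\to[0,1]$, the variance of $\mathbb E[\psi(u_1)\mid\omega,v]$ is at most $1/K$.

(ii) There is a number $\rho=\rho(K,r)$, tending to $0$ as $r\to+\infty$, with the following property. In a no-instance, give each tuple a probability distribution on the legal elements above it. Draw $t_1$ and $t_2$ independently from the distributions of $u_1$ and $u_2$. Then $\mathbb P(\mathrm{lb}(t_1)=\mathrm{lb}(t_2))\le\rho$.

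*Proof.* (i) Given $\omega$, the address $v$ is a function of the coordinates of $u_1$ that are not hidden. Expand $\psi$ in its orthogonal Hoeffding decomposition. Conditioning on those coordinates keeps a nonconstant component only if none of its coordinates is hidden. This has probability at most $(1+K)/(1+K+K^2)\le1/K$.

(ii) Consider the following game. A uniform equation $e$ and a uniform slot $i$ are drawn. One player sees $e$ and returns a solution of it. The other sees $(i,v_i(e))$ and returns a bit. They win if they agree on that variable.

The second player's strategy is an assignment. In a no-instance, the value of the game is therefore at most $1-0.12/3=0.96$. By Raz's parallel repetition theorem [17], there is an absolute constant $\kappa<1$ such that $n$ independent copies are all won with probability at most $\kappa^n$.

Condition on the set of coordinates that carry slot symbols, and let $n$ be its size. In the other coordinates, condition also on the symbols and on the equations of $u_1$ and $u_2$. The first player can now form $u_1$ from his questions and answer according to $t_1$. The second can sample $u_2$ from her questions and answer with the label of $t_2$. They win exactly when the labels agree. We may thus take
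$$
\rho=\mathbb E\,\kappa^n=\Big(1-\frac{1-\kappa}{1+K+K^2}\Big)^r . \qquad∎
$$

*Proof of Theorem 2.* We use one more large constant $\Lambda$. The constants are chosen in the order $C,\Lambda,K,r$, each large with respect to $L$, $\delta$ and the preceding ones. Then $\eta$ is chosen small.

*Yes-instances.* Fix an assignment that satisfies a fraction $1-\eta$ of the equations. At least $(1-r\eta)k$ tuples $u$ contain only satisfied equations. For each of them, let $t_u$ be the legal element above $u$ given by the assignment.

The label of $t_u$ depends only on $\omega$ and on the address of $u$. By (6), the sets $S_0+t_u$ are pairwise disjoint. Place a unit spike at the representative of each $t_u$ in the first cell. The shifted kernels are disjoint, and each has at least a fraction $(1-1/J)^d\ge1-d/J$ of its points in $Y$. For $\nu=1,2$, the relative error is then at most
$$
r\eta+2d/J=r\eta+1/K\le\delta .
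$$

*No-instances.* Let $x\ge0$. For each tuple $u$, let $T_u$ be the set of shifts $t$ in the support of $x$ such that $\bar t$ is above $u$. Let $B$ be the block of the random point. Set $x_t^B=x_t$ if $B$ is one of the blocks that define $F_t$, and $x_t^B=0$ otherwise. By (6) and Lemma 2, the value of $h*x$ at the random point is
$$
f=\sum_{c=1}^C W_c+f_R,\qquad W_c=\sum_{t\in T_{u_c}}x_t^B\,\mathbf 1\{\chi(\mathrm{lb}(\bar t))=c\}, \tag{7}
$$
where $f_R=\sum_t x_t\mathbf 1_{R_t}$. Each set $R_t$ has probability at most $2/(Kk)$.

*The $\ell_1$ bound.* Assume $\ell_0(x)\le Lk$. Then $\mathbb E|T_{u_1}|\le L$ and $\mathbb P(f_R\ne0)\le2L/K$.

Say that a *conflict* occurs if $\mathrm{lb}(\bar t)=\mathrm{lb}(\bar t')$ for some $t\in T_{u_c}$ and $t'\in T_{u_{c'}}$ with $c\ne c'$. With probability at least $1-CL/\Lambda$, all $C$ lists have size at most $\Lambda$. Apply Lemma 3(ii) to uniform choices from the lists, with arbitrary choices for empty lists. A conflict then has probability at most $CL/\Lambda+C^2\Lambda^2\rho$.

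In the absence of conflict, the $W_c$ read $\chi$ at disjoint sets of labels. Let $\widetilde W_c$ be defined like $W_c$, with an independent copy of $\chi$ for each $c$. We can couple the variables so that $f=\sum_c\widetilde W_c$ outside an event of probability at most
$$
\theta=2L/K+CL/\Lambda+C^2\Lambda^2\rho .
$$
Clipping nonnegative summands at $1$ never increases the distance from their sum to $1$. Therefore
$$
\mathbb E|f-1|\ge\mathbb E\Big|\sum_c\min(\widetilde W_c,1)-1\Big|-C\theta .
$$

Given $(B,v)$, the clipped variables are i.i.d. Each is nonzero with probability at most $\mathbb E[\psi(u_1)\mid\omega,v]$, where $\psi(u)=\min(1,|T_u|/C)$. This conditional expectation has mean at most $L/C$.

Fix $L'>L$, depending only on $L$ and $\delta$, with $\phi_1(L')\ge\phi_1(L)-\delta/2$. By Lemma 3(i), the conditional expectation exceeds $L'/C$ with probability at most $C^2/(K(L'-L)^2)$. Proposition 2(ii) and $\phi_1\le1$ now give
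$$
\frac{\|y-h*x\|_1}{\|y\|_1}\ge\mathbb E|f-1|\ge\phi_1(L')-\frac{L'^2}{C}-\frac{C^2}{K(L'-L)^2}-C\theta .
$$
With our order of constants, this is at least $\phi_1(L)-\delta$.

*The $\ell_2$ bound.* Assume $s_{1,2}(x)\le Lk$. We may suppose that $\|h*x\|_2\le2\|y\|_2$, since otherwise the relative error exceeds $1$. Set $\mu_1=\|x\|_1/k$ and $\mu_2=\|x\|_2^2/k$, so that $\mu_1^2\le L\mu_2$.

Expand $\|h*x\|_2^2$ over pairs of shifts. All terms are nonnegative, and the diagonal terms sum to $\mu_2\|y\|_2^2$. At a given point, a shift contributes to at most one $W_c$. Thus
$$
4\ge\frac{\|h*x\|_2^2}{\|y\|_2^2}\ge\mu_2+C(C-1)\,\mathbb E[W_1W_2]. \tag{8}
$$
In particular, $\mu_1\le2\sqrt L$.

Define $w(u)=\sum_{t\in T_u}x_t$ and $w^B(u)=\sum_{t\in T_u}x_t^B$. Let $\mu=\mathbb E\,w^B(u_1)$, so that $\mu\le\mathbb E\,w(u_1)=\mu_1$. By (7),
$$
\frac{\langle y,h*x\rangle}{\|y\|_2^2}=\mathbb Ef\le\mu+\frac{2\mu_1}{K}. \tag{9}
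$$

Jensen's inequality with respect to $\chi$ gives
$$
4\ge\mathbb Ef^2\ge\sum_c\mathbb EW_c^2\ge \frac1C\,\mathbb E\,w^B(u_1)^2 .
$$
Call $u$ *light* if $w(u)\le\Lambda$, and set $\mu'=\mathbb E[w^B(u_1)\mathbf 1\{u_1\text{ light}\}]$. The Cauchy–Schwarz and Markov inequalities give
$$
0\le\mu-\mu'\le\sqrt{4C\mu_1/\Lambda}.
$$

In $\mathbb E[W_1W_2]$, keep only light tuples. A pair of shifts with distinct labels contributes $x_t^Bx_{t'}^B/C^2$. Since $u_1$ and $u_2$ are i.i.d. given $(B,v)$, the sum of $x_t^Bx_{t'}^B$ over all retained pairs has mean at least $\mu'^2$. The pairs with equal labels account for at most $\Lambda^2\rho$ of this mean, by Lemma 3(ii) with probabilities $x_t/w(u)$. Hence
$$
C^2\,\mathbb E[W_1W_2]\ge\mu'^2-\Lambda^2\rho. \tag{10}
$$

We combine (8)–(10) with $\mu_2\ge\mu^2/L$ and $\mu\le2\sqrt L$. With our order of constants,
$$
\frac{\|y-h*x\|_2^2}{\|y\|_2^2}\ge1-2\mu+\Big(1+\frac1L\Big)\mu^2-\delta\ge\frac1{L+1}-\delta . \qquad∎
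$$

### D. Consequences

For general dictionaries, the residual in case (a) can be removed.

**Theorem 3.** Fix $L\ge1$ and $\delta>0$. Given a binary matrix $D$, the all-ones vector $y$ and an integer $k'$, it is NP-hard to distinguish between the following cases.

(a) $y=Dx$ for some binary $x$ with $\ell_0(x)\le k'$.

(b) Every $x\ge0$ with $\ell_0(x)\le Lk'$ satisfies $\|y-Dx\|_\nu^\nu\ge(\phi_\nu(L)-\delta)\|y\|_\nu^\nu$ for $\nu=1,2$.

*Proof.* Index the rows by $Y_0$, and take as columns the sets $S_0+t$ with $t$ legal. For each tuple $u$, word $\omega$ and label $\sigma\in\Sigma_\omega$, add a *patch*: the set of points with word $\omega$ at which $u_{\chi(\sigma)}=u$. A patch covers a fraction $1/(k|\Omega|^r)$ of the rows. Let $k'=\lfloor(1+\gamma)k\rfloor$, with $\gamma\in\,]0,1]$ small.

In a yes-instance, use $S_0+t_u$ for the satisfied tuples. For each other tuple, use its $|\Omega|^r$ patches with the labels given by the assignment. By (6), these sets partition $Y_0$. Their number is at most $k(1+r\eta|\Omega|^r)$, hence at most $k'$ for small $\eta$.

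In a no-instance, delete the patches from $x$. This lowers $Dx$ on at most a fraction $2L/|\Omega|^r$ of the rows. On each such row, $|(Dx)_j-1|^\nu$ increases by at most $1$. The no-instance analysis of Theorem 2 applies to the remaining vector, with a single cell, empty sets $R_t$ and factor $(1+\gamma)L$. We conclude by continuity of $\phi_\nu$. ∎

**Corollary 1.** Suppose that $D\ge0$ and $y=Dx$ for some $x\ge0$ with $\ell_0(x)\le k$. Given $(D,y,k)$, consider the task of finding $\hat x\ge0$ with
$$
\ell_0(\hat x)\le ck/\varepsilon^2,\qquad \|y-D\hat x\|_1\le\varepsilon\|y\|_1 .
$$
Fix $c>0$, and then fix a sufficiently small $\varepsilon>0$. The task is solvable in randomized polynomial time if $c>2/\pi$, and it is NP-hard if $c<2/\pi$.

*Proof.* By Proposition 1(iii), $\phi_1(c/\varepsilon^2)/\varepsilon\to\sqrt{2/(\pi c)}$ as $\varepsilon\to0$. Apply Theorem 1 with $p=0$, or Theorem 3. ∎

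**Corollary 2.** Fix $p\in\,]0,1]$, $q=2$ and $\varepsilon\in\,]0,1/\sqrt2[$. Let $\Psi^\star$ be the minimum of (1) over $\{x\ge0:\|y-Dx\|_2\le\xi\}$. Assume that this set is nonempty and that $\xi^2<(1-\varepsilon^2)\|y\|_2^2$. For fixed $\Delta\ge0$, consider the task of finding $\hat x\ge0$ with
$$
\|y-D\hat x\|_2^2\le\xi^2+\varepsilon^2\|y\|_2^2,\qquad \Psi(\hat x)\le\Psi^\star+\Delta .
$$
Set
$$
\Delta^\star=\Big(\frac1p-\frac12\Big)\log\Big(\frac1{\varepsilon^2}-1\Big).
$$
If $\Delta>\Delta^\star$, the task is solvable in randomized polynomial time for all nonnegative $D$ and $y$ as in Section II-A. If $\Delta<\Delta^\star$, it is NP-hard, even for convolution with a binary kernel.

*Proof.* Let $\Delta>\Delta^\star$. Choose $L$ slightly above $\varepsilon^{-2}-1$, and a small $\delta$ with $\phi_2(L)+\delta\le\varepsilon^2$. Run Algorithm 1 for every power $k$ of $1+\delta$ in $[1,(1+\delta)N]$. Among the outputs that meet the residual bound, keep one with the smallest $\Psi$. By Theorem 1 and (1), with probability at least $2/3$ its gap is at most $(1/p-1/2)\log((1+\delta)L)\le\Delta$.

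Let $\Delta<\Delta^\star$, and define $L\ge1$ by $\Delta=(1/p-1/2)\log L$. Then $\phi_2(L)>\varepsilon^2$. Apply Theorem 2 with $2\delta<\phi_2(L)-\varepsilon^2$, and set $\xi^2=\delta\|y\|_2^2$. In case (a), any solution of the task has $s_{1,2}(\hat x)\le Lk$ and relative squared error at most $\delta+\varepsilon^2$. In case (b), no such vector exists. ∎

**Remark 2.** Our lower bound for ratios uses $q=2$ in an essential way. Take the vector of Theorem 2(a) and add one spike of height $\sqrt{\delta k}$. The residual grows by at most $\sqrt\delta\,\|y\|_2$, yet $s_{p,q}$ drops to $o(k)$ for $p\in\,]0,1]$ and $q>2$. On these instances, such ratios no longer measure the number of peaks.

## V. Conclusion

Nonnegativity alone gives a global guarantee for sparse approximation, with no condition on coherence. For $\ell_1$ and $\ell_2$ fidelity and a fixed sparsity factor $L>1$, the best additive error in randomized polynomial time is $\phi_\nu(L)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Convolution structure does not lower this threshold. For Euclidean fidelity, neither does replacing $\ell_0$ by an $\ell_p$-over-$\ell_2$ ratio with $p\le1$.

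These results concern the residual and the sparsity of the fit, and do not assert recovery of the true support. The algorithm treats the unsmoothed penalty and imposes no upper bound on the amplitudes. The hard kernels are long and artificial, so better guarantees may hold for isotopic patterns, but they must use the shape of those patterns. The exact thresholds for $p>1$ or $q>2$ remain open.

## Appendix A. Proof of Proposition 1

(i) Hölder's inequality gives
$$
\sum x_n\le\Big(\sum x_n^p\Big)^{\frac1{2-p}}\Big(\sum x_n^2\Big)^{\frac{1-p}{2-p}},\qquad \sum x_n^p\le\ell_0(x)^{1-\frac p2}\Big(\sum x_n^2\Big)^{\frac p2}.
$$
These rearrange to the two claims.

(ii) We have $\mathbb E(\tau\Pi_L-1)^2=(\tau L-1)^2+\tau^2L$, and we minimize this quadratic.

(iii) The function $g(\tau)=\mathbb E|\tau\Pi_L-1|$ is convex, with right derivative $-L$ at $0$. By the identity $\mathbb E[\Pi_L\varphi(\Pi_L)]=L\,\mathbb E\varphi(\Pi_L+1)$, its right derivative at $1/L$ is
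$$
L\big(2\,\mathbb P(\Pi_L\ge L-1)-1\big).
$$
This is nonnegative, because the median of $\Pi_L$ is at least $L-\log2$ [18]. So a minimizer lies in $]0,1/L]$. Continuity follows from a coupling with $\mathbb E|\Pi_L-\Pi_{L'}|=|L-L'|$.

Taking $\tau=1/L$ gives $\phi_1(L)\le\mathbb E|\Pi_L-L|/L\le L^{-1/2}$. By Jensen's inequality, a minimizer satisfies $|\tau L-1|\le\phi_1(L)$, so $\tau\sim1/L$. Also, $g(\tau)\ge\tau\min_c\mathbb E|\Pi_L-c|$. By the central limit theorem and uniform integrability, both $\mathbb E|\Pi_L-L|$ and $\min_c\mathbb E|\Pi_L-c|$ are asymptotic to $\sqrt{2L/\pi}$. ∎

## Appendix B. Proof of Proposition 2

(i) If $Z_a$ is Poisson, retain each of its $Z_a$ items independently with probability $c_a$, and let $Z_a'$ be the number retained. If $Z_a$ is constant, let $Z_a'$ be an independent Poisson variable with mean $c_aZ_a$.

Then $\sum Z_a'$ is Poisson with mean $\lambda\sum c_az_a$, and its conditional mean given $(Z_a)$ is $\sum c_aZ_a$. By Jensen's inequality, the left side of the claim is at most $\mathbb E|\tau\sum Z_a'-1|$. Coupling this Poisson variable with $\Pi_\lambda$ gives the result.

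(ii) Let $\pi=L/C$. We can write $W_c=I_cV_c$ in law, where all factors are independent, the $I_c$ are Bernoulli with mean $\pi$, and the $V_c$ are i.i.d. in $[0,1]$. Set $\tau=\mathbb EV_1\le1$. By Jensen's inequality,
$$
\mathbb E\Big|\sum W_c-1\Big|\ge\mathbb E\Big|\tau\sum I_c-1\Big| .
$$
A Bernoulli variable and a Poisson variable with mean $\pi$ can be coupled at mean distance $2(e^{-\pi}-1+\pi)\le\pi^2$. Hence $\sum I_c$ can be coupled with $\Pi_L$ at mean distance at most $L^2/C$. ∎

## Appendix C. Proof of Proposition 3

We start from Håstad's theorem [19]. For systems of equations $X_a+X_b+X_c=\beta$ over $\mathbb Z_2$, it is NP-hard to distinguish whether a fraction $1-\eta$ of the equations can be satisfied, or at most a fraction $1/2+\eta$.

Take three copies $X^1,X^2,X^3$ of the variables. Replace each equation by
$$
X^1_a+X^2_b+X^3_c=\beta,\qquad X^1_b+X^2_c+X^3_a=\beta,\qquad X^1_c+X^2_a+X^3_b=\beta .
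$$
The fraction $1-\eta$ is preserved. If all three equations hold, the assignment $X^1+X^2+X^3$ satisfies the original one. In the negative case, at most a fraction $1-0.45/3=0.85$ of the new equations can therefore be satisfied.

Index these equations by $j\in\mathbb Z_m$. For each $i$, let $\pi_i$ be a permutation of $\mathbb Z_m$ whose cycles are the classes of equations that share their $i$-th variable. The final system has variables $(i,v)$ with $v\in\mathbb Z_m$. It has one equation for each $j$ and each $o=(o_1,o_2,o_3)\in\{0,\dots,100m-1\}^3$. That equation involves the variables $(i,\pi_i^{o_i}(j))$ and has the right side of equation $j$.

Identify the set of indices $o$ with $\mathbb Z_{m'}$, where $m'=(100m)^3$. For fixed $o$, the map $j\mapsto\pi_i^{o_i}(j)$ is bijective, so the system is regular. Copying an assignment along the cycles preserves the satisfied fraction.

Conversely, take any assignment of the final system. Give each variable of the intermediate system the value of a uniform member of its cycle, independently. For uniform $o_i$, the law of $\pi_i^{o_i}(j)$ is within total variation distance $1/100$ of the uniform law on the cycle of $j$. The expected satisfied fraction thus differs from that of the final system by at most $0.03$. In the negative case, the latter is at most $0.88$. ∎
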